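\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Nostalgic Should Adam Be?\\ The worst-case regret for every weighting of the past gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam-like algorithms rescale their steps by a weighted average of past squared gradients. Huang, Wang and Dong bounded the regret of this scheme, which they call Nostalgic Adam (NosAdam), under two monotonicity conditions on the weights. Their bound also needs a vanishing momentum parameter to be sublinear. We determine the worst-case regret for every sequence of positive weights and all non-increasing step sizes and momentum parameters, up to a factor that depends only on the largest momentum parameter. For step sizes of order $1/\sqrt t$, this gives a necessary and sufficient condition for sublinear regret. The schedule $\beta_{2,t}=1-t^{-r}$ has sublinear regret exactly when $1/2<r<2$. Adam with constant $\beta_2$ has regret of order $\min\{T,\sqrt T+(1-\beta_2)T^{3/2}\}$, uniformly in $\beta_2$. The weights $t^{-\gamma}$ attain the previously claimed $O(\sqrt T)$ regret if and only if $\gamma<1$.
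\end{abstract}

\section{Introduction}

Many adaptive gradient methods, including AdaGrad \cite{duchi} and Adam \cite{kingma}, differ mainly in how they average past squared gradients. Apart from a projection, they take the form
\begin{equation}\label{eq:general}
x_{t+1}=x_t-\alpha_t\frac{m_t}{\sqrt{v_t}},\qquad
v_t=\frac1{B_t}\sum_{k=1}^t b_kg_k^2,\qquad B_t=\sum_{k=1}^t b_k ,
\end{equation}
where $g_k$ is the $k$-th gradient and $m_t$ is a momentum average. Equivalently, $v_t$ is a moving average with parameter $\beta_{2,t}=B_{t-1}/B_t$. Equal weights give AdaGrad, and $b_k=\beta_2^{-k}$ gives the bias-corrected average of Adam.

The weights can decide whether the method converges. Reddi, Kale and Kumar \cite{reddi} showed that Adam can have linear regret, and traced the failure to the fact that $\sqrt{v_t}/\alpha_t$ may decrease. Huang, Wang and Dong \cite{huang} proposed to prevent this by favouring old gradients, and named the result NosAdam. Their main theorem bounds the regret for $\alpha_t=\alpha/\sqrt t$ when
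\begin{equation}\label{eq:old}
B_t/t\ \text{ is non-increasing}\qquad\text{and}\qquad B_t/(tb_t^2)\ \text{ is non-decreasing}.
\end{equation}
Such a theorem leaves two questions open. It says nothing about weights that violate its conditions, and it does not tell us whether the bound is attained for the weights that satisfy them.

In this paper we answer both. We show that the worst-case regret is of the order of a sum of three quantities that depend only on the hyperparameters. They measure the cost of moving slowly, of forgetting old gradients too quickly, and of registering new gradients too slowly. No condition other than positivity is placed on the weights. We then derive a closed formula for regular schedules and exact criteria for sublinear and $O(\sqrt T)$ regret. Finally, we describe the loss sequences behind the lower bound and work out the standard schedules. One of these examples corrects a corollary of \cite{huang}.

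\section{Related Work}

The regret guarantees for \eqref{eq:general} that we know of keep $\sqrt{v_t}/\alpha_t$ non-decreasing. Mukkamala and Hein \cite{mukkamala} proved $O(\sqrt T)$ regret without momentum when $c/t\le1-\beta_{2,t}\le1/t$. The analyses of AdamNC \cite{reddi}, NosAdam \cite{huang} and the weighted framework of Zhong et al.\ \cite{zhong} allow momentum, provided that it tends to zero. Alacaoglu et al.\ \cite{alacaoglu} removed this proviso for AMSGrad and AdamNC. We use their way of separating the momentum from the rest of the regret (Lemma \ref{lem:momentum}), so the admission of constant momentum is not in itself a contribution of ours. We also use the standard projected-gradient and telescoping estimates of \cite{zinkevich,duchi}.

On the negative side, the counterexamples of \cite{reddi} treat constant parameters with $\beta_1<\sqrt{\beta_2}$. Heilman and Mohanty \cite{heilman} recently extended linear regret to all constant $\beta_1,\beta_2\in[0,1)$. Their losses are periodic, and the average regret they obtain depends on $\beta_2$. Our loss sequences depend on the horizon. In return, they apply to all weights and match the upper bound at every horizon. In particular, they give an average regret for Adam that does not vanish as $\beta_2\to1$.

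Other settings behave differently. For smooth stochastic problems, Zou et al.\ \cite{zou} gave a sufficient condition for convergence that does not require monotone learning rates. With $\alpha_t=\alpha/\sqrt t$, it covers $1-\beta_{2,t}\propto t^{-r}$ for every $0<r\le1$, whereas we find linear regret for $r\le1/2$. Zhang et al.\ \cite{zhang} studied finite sums with $\beta_2$ chosen after the problem. The regret bounds of \cite{ahn,nguyen} concern an online learner that chooses the increments of Adam, rather than its iterates.

To our knowledge, matching regret bounds for general weights have not been given before.

\section{Regret of the Nostalgic Adam Algorithm}

We work in online convex optimization \cite{zinkevich}. The feasible set $\X\subset\mathbb R^d$ is compact and convex, the losses $f_t$ are convex, and the regret is
\[
R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\X}\sum_{t=1}^Tf_t(u).
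\]
Algorithm \ref{alg} is NosAdam when $p=2$ and $\eps=0$. We include the exponent $p$, which is considered in the appendix of \cite{huang}, and the regularizer $\eps$ used in practice. Operations on vectors are coordinate-wise, and $\|x\|_h^2=\sum_ih_ix_i^2$.

\begin{algorithm}[ht]
\caption{$p$-NosAdam with arbitrary weights}\label{alg}
\textbf{Input}: $x_1\in\X$, $m_0=v_0=0$, $B_0=0$
\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $T$}
\STATE receive $g_t\in\partial f_t(x_t)$
\STATE $B_t=B_{t-1}+b_t$ and $\theta_t=b_t/B_t$ \quad (so $\theta_t=1-\beta_{2,t}$)
\STATE $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
\STATE $v_t=(1-\theta_t)v_{t-1}+\theta_t|g_t|^p$ and $h_t=(v_t^{1/p}+\eps)/\alpha_t$
\STATE $x_{t+1}=\operatorname{argmin}_{x\in\X}\ \ip{m_t}{x}+\frac12\|x-x_t\|_{h_t}^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $h_t>0$, the last step is the usual weighted projection of $x_t-m_t/h_t$. If $h_{t,i}=0$, then all gradients so far vanish in coordinate $i$, and we take the minimizer nearest to $x_t$.

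Let $\RR_T$ be the supremum of $R_T$ over all $\X$ of $\ell_\infty$-diameter at most $1$, all starting points, and all losses with $\|g_t\|_\infty\le1$. This normalization loses nothing. For diameter $D_\infty$ and gradient bound $G_\infty$, replace $\alpha_t$ by $\alpha_t/D_\infty$ and $\eps$ by $\eps/G_\infty$, and multiply the regret by $D_\infty G_\infty$.

We now define the three quantities. Put $t_0=0$. While $t_{k-1}<T$, let $t_k$ be the first $t\le T$ with $\sum_{t_{k-1}<s\le t}\alpha_s\ge1$, or $t_k=T$ if there is none. This divides $[T]=\{1,\dots,T\}$ into \emph{blocks} $I_k=(t_{k-1},t_k]$, $k=1,\dots,K$. A block is roughly the time needed to cross the feasible set. Write
\[
n_k=|I_k|,\qquad \rho_k=1-\frac{B_{t_{k-1}}}{B_{t_k}},\qquad
q_t(A)=\frac1{B_t}\sum_{s\in A,\ s\le t}b_s\quad(A\subseteq[T]).
\]
Thus $\rho_k$ is the share of the average that is replaced during block $k$, and $q_t(A)$ is the share held at time $t$ by the rounds in $A$. Define
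\begin{equation}\label{eq:LFN}
L_T=\max_kn_k,\qquad F_T=\sum_{k=1}^Kn_k\rho_k,\qquad
N_T=\max_{A\subseteq[T]}\sum_{t\in A}\min\Big\{1,\frac{\alpha_t}{q_t(A)^{1/p}+\eps}\Big\}.
\end{equation}

The following lemma explains $N_T$ and replaces the second condition in \eqref{eq:old}. The usual analysis pays $g^2/h$ for a step. Since a step cannot be longer than the feasible set, we pay only
\begin{equation}\label{eq:phi}
\phi(g,h)=\max_{|z|\le1}\,(2gz-hz^2)=2\int_0^{|g|}\min\{1,s/h\}\,ds ,
\end{equation}
with $s/0=\infty$. Both expressions equal $g^2/h$ if $|g|<h$, and $2|g|-h$ otherwise.

\begin{lemma}\label{lem:levels}
If $\|g_t\|_\infty\le1$ for all $t$, then $\sum_{t=1}^T\phi(g_{t,i},h_{t,i})\le2N_T$ for every coordinate $i$.
\end{lemma}

\begin{proof}
For $0<s\le1$, let $A_s=\{t\le T:|g_{t,i}|\ge s\}$. Then $v_{t,i}\ge s^pq_t(A_s)$, so $h_{t,i}\ge s\,(q_t(A_s)^{1/p}+\eps)/\alpha_t$. Hence
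\[
\sum_{t=1}^T\phi(g_{t,i},h_{t,i})=2\int_0^1\sum_{t\in A_s}\min\{1,s/h_{t,i}\}\,ds\le2N_T.\qedhere
\]
\end{proof}

Our main result is proved in Appendix \ref{app:main}.

\begin{theorem}[Worst-case regret of NosAdam]\label{thm:main}
Let $b_t>0$ be arbitrary. Let $\alpha_t>0$ and $\beta_{1,t}\in[0,\beta]$ be non-increasing in $t$, where $\beta<1$. Let $p\ge1$ and $0\le\eps\le1$. Then, for all $d,T\ge1$,
\[
\frac{c\,(1-\beta)^2}{p}\;d\,(L_T+F_T+N_T)\ \le\ \RR_T\ \le\ \frac{7}{(1-\beta)^2}\;d\,(L_T+F_T+N_T),
\]
where $c>0$ is an absolute constant. The lower bound holds with linear losses on $[0,1]^d$, from every starting point.
\end{theorem}

For the rest of the main text, $p=2$ and
\begin{equation}\label{eq:steps}
C_0^{-1}t^{-1/2}\le\alpha_t\le C_0t^{-1/2}.
\end{equation}
We keep the assumptions of the theorem and take $\eps=0$ unless stated otherwise. Call the weights \emph{regular} if $\theta_s\le C_1\theta_t$ whenever $1/2\le s/t\le2$. The constants in $\asymp$ and $\lesssim$ may depend on $\beta$, $C_0$ and, for regular weights, $C_1$. The next three corollaries are proved in Appendix \ref{app:cor}.

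\begin{corollary}[Closed formula]\label{cor:formula}
For regular weights,
\[
\RR_T\asymp d\sum_{t=1}^T\min\Big\{1,\ \sqrt t\,\theta_t+\frac1{t\sqrt{\theta_t}}\Big\}.
\]
In particular, $\RR_T=o(T)$ if and only if $\sqrt t\,\theta_t\to0$ and $t^2\theta_t\to\infty$.
\end{corollary}

Sublinear regret can also be characterized without regularity. Let $\mu_t=\#\{s\le t:B_s>B_t/2\}$ be the half-life of the average at time $t$.

\begin{corollary}[Sublinear regret]\label{cor:noregret}
For arbitrary positive weights, $\RR_T=o(T)$ if and only if both of the following hold:
\begin{enumerate}
\item $\frac1n\sum_{j=1}^nB_{(j-1)^2}/B_{j^2}\to1$ as $n\to\infty$;
\item for every $C>0$, the set $\{t:t\mu_t\theta_t\le C\}$ has density zero.
\end{enumerate}
For fixed $\eps\in(0,1]$, the first condition alone is necessary and sufficient.
\end{corollary}

\begin{corollary}[Optimal regret]\label{cor:optimal}
If $\beta_{2,t}$ is non-decreasing, then $\RR_T=O(\sqrt T)$ if and only if $1-\beta_{2,t}=\Theta(1/t)$. In particular, non-increasing weights give $\RR_T=O(\sqrt T)$ if and only if $B_t=O(tb_t)$.
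\end{corollary}

For non-increasing weights and no momentum, the sufficiency in Corollary \ref{cor:optimal} is essentially the result of \cite{mukkamala}.

\section{How Nostalgic?}

This section describes informally how an adversary exploits a memory that is too short or too long. The term $L_T$ needs little comment: during a fraction of one block, the iterate cannot reach a distant minimizer.

Suppose that the memory is short. On $[0,1]$ with comparator $0$, the regret contains the sum $\frac12\sum_t(h_t-h_{t-1})x_t^2$. The adversary controls its two factors almost independently, because $v_t$ depends only on the magnitudes of the gradients, while their signs suffice to steer $x_t$. It raises $v_t$ while holding the iterate near $3/4$, and lowers $v_t$ while holding it near $1/4$. In between, it freezes $v_t$ by choosing $g_t^2=v_{t-1}$. Each trip takes a bounded number of blocks and earns regret of order $n_k\rho_k$. No faster scheme exists, since the regret in one round is bounded. Thus what matters is how much is forgotten during one crossing of the feasible set. A crossing takes about $\sqrt t$ rounds, which produces the threshold $\theta_t\approx t^{-1/2}$.

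Suppose instead that the memory is very long. The adversary sends negligible gradients for $T/2$ rounds and unit gradients afterwards. The average then stays below roughly $T\theta_T$, so the steps have length at least about $1/(T\sqrt{\theta_T})$, and the iterate can be made to overshoot repeatedly. At $\theta_T\approx T^{-2}$, these steps are as long as the feasible set. Huang et al.\ \cite{huang} observed numerically that NosAdam is sensitive to its initialization. The term $N_T$ quantifies one form of this dependence on the early gradients.

\section{Examples}

We apply Corollary \ref{cor:formula} to three families. In the first two, the constants also depend on the exponent.

\paragraph{Hyperharmonic Weights}
Let $b_t=t^{-\gamma}$, with $\gamma\in\mathbb R$. For $\gamma\ge0$, this is NosAdam-HH. We obtain the following orders.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\gamma<1$ & $\gamma=1$ & $1<\gamma<2$ & $\gamma\ge2$\\
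\midrule
$\theta_t$ & $1/t$ & $1/(t\log t)$ & $t^{-\gamma}$ & $t^{-\gamma}$\\
$\RR_T/d$ & $\sqrt T$ & $\sqrt{T\log T}$ & $T^{\gamma/2}$ & $T$\\
\bottomrule
\end{tabular}
\end{center}
The first column includes all polynomially increasing weights, which violate \eqref{eq:old}. For $\gamma\ge1$, the last term in the main theorem of \cite{huang} has worst-case order $B_T/(b_T\sqrt T)$. This is $\sqrt T\log T$ for $\gamma=1$ and $T^{\gamma-1/2}$ for $\gamma>1$, so our rates are strictly smaller.

The corollary following that theorem asserts an $O(\sqrt T)$ bound, uniform over the losses, for every $\gamma\ge0$. Our lower bound covers its momentum schedule $\beta_{1,t}=\beta_1\lambda^{t-1}$, so the assertion is false for $\gamma\ge1$. This does not depend on our convention for $v_t=0$; see the remark after Lemma \ref{lem:lowN}.

\paragraph{Polynomial Schedules}
Let $\beta_{2,t}=1-t^{-r}$ with $r>0$, the schedule used in Adafactor \cite{shazeer}. Algorithm \ref{alg} then has the following regret.
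\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $r\le1/2$ & $1/2\le r\le1$ & $1\le r\le2$ & $r\ge2$\\
\midrule
$\RR_T/d$ & $T$ & $T^{3/2-r}$ & $T^{r/2}$ & $T$\\
\bottomrule
\end{tabular}
\end{center}
Hence $\beta_{2,t}\to1$ does not suffice for sublinear regret. Monotonicity of $\sqrt{v_t}/\alpha_t$ is neither necessary ($1/2<r<1$) nor sufficient ($r\ge2$, with $\alpha_t=\alpha/\sqrt t$).

\paragraph{Adam}
Bias-corrected Adam with constants $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and nominal step size $\alpha/\sqrt t$ corresponds to $b_t=\beta_2^{-t}$ and $\alpha_t=\alpha/((1-\beta_1^t)\sqrt t)$. Here $1/\theta_t=\sum_{j=0}^{t-1}\beta_2^j$. So the weights are regular with $C_1=2$, and $\theta_t\asymp1/t+(1-\beta_2)$ with absolute constants. Therefore
\[
\RR_T\asymp d\,\min\big\{T,\ \sqrt T+(1-\beta_2)T^{3/2}\big\},
\]
with constants depending only on $\alpha$ and $\beta_1$. The same holds uniformly in $\eps\in[0,1]$, because $N_T$ is non-increasing in $\eps$, and so $N_T\asymp\sqrt T$ by \eqref{eq:LN} and \eqref{eq:Nregular} below. Adam thus has regret of order $\sqrt T$ until $T\approx(1-\beta_2)^{-1}$, and linear regret from $T\approx(1-\beta_2)^{-2}$ on. Raising $\beta_2$ postpones the linear regime but does not change the order of the average regret in it.

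\section{Discussion}

We have determined the order of the worst-case regret of NosAdam for all positive weights. Both too short and too long a memory are costly. Among non-decreasing schedules $\beta_{2,t}$, with $\alpha_t\asymp t^{-1/2}$ and $\eps=0$, the optimal rate is attained exactly when $1-\beta_{2,t}$ is of order $1/t$.

Some questions remain. Our two bounds differ by a factor of order $p(1-\beta)^{-4}$, so the sharp dependence on momentum is open. We have not treated increasing step sizes, such as a warm-up phase. Finally, $\RR_T$ is a worst case at each horizon. A particular loss sequence may have much smaller regret, and the data-dependent bounds of \cite{huang,alacaoglu} remain informative for sparse gradients when their assumptions hold.

\appendix

\section{Regret of $p$-NosAdam}\label{app:main}

We drop the subscript $T$ from $L,F,N$, and put
\[
M=\frac1{1-\beta},\qquad\kappa=M-1,\qquad\Delta_t=x_t-x_{t+1},\qquad y_t=\ip{m_t}{x_t-u},
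\]
where $u\in\X$ is a comparator. We always have $|m_{t,i}|\le1$, $v_{t,i}\le1$, $h_{t,i}\le2/\alpha_t$ and $|y_t|\le d$.

We first record some facts about blocks. In any block, the step sizes other than the last sum to less than $1$. In $I_k$ with $k<K$, all the step sizes sum to at least $1$. Since $\alpha_t$ is non-increasing, it follows that
\begin{equation}\label{eq:blocks}
n_1\le\dots\le n_{K-1},\qquad\text{and}\qquad 1/\alpha_t\le n_{k+1}\le L\quad\text{for }t\le t_k,\ k\le K-2 .
\end{equation}
Also $1-\rho_k=\prod_{t\in I_k}(1-\theta_t)$. So $\theta_t\le\rho_k$ on $I_k$, and $\sum_{t\le T}\theta_t\le F$.

\subsection*{Proof of Theorem \ref{thm:main}: the upper bound}

The first lemma is the summed form of \cite[Lemma 1]{alacaoglu}, written for non-increasing momentum. We will use it for the lower bound too.

\begin{lemma}\label{lem:momentum}
Let $\kappa_t=\beta_{1,t}/(1-\beta_{1,t})\le\kappa$. For every $S\ge1$,
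\[
\Big|\sum_{t=1}^S\ip{g_t}{x_t-u}-\sum_{t=1}^Sy_t-\sum_{t=1}^{S-1}\kappa_{t+1}\ip{m_t}{\Delta_t}\Big|\le\kappa d .
\]
\end{lemma}

\begin{proof}
We have $g_t=m_t+\kappa_t(m_t-m_{t-1})$, $m_0=0$ and $\ip{m_t}{x_{t+1}-u}=y_t-\ip{m_t}{\Delta_t}$. Hence the expression inside the absolute value equals $\kappa_Sy_S+\sum_{t<S}(\kappa_t-\kappa_{t+1})y_t$. These coefficients are non-negative and sum to $\kappa_1$.
\end{proof}

Let $\Psi_t=\sum_i\phi(m_{t,i},h_{t,i})$. By \eqref{eq:phi}, $2\ip{m_t}{\Delta_t}-\|\Delta_t\|_{h_t}^2\le\Psi_t$. The optimality condition for $x_{t+1}$ says that $\ip{m_t-h_t\Delta_t}{x-x_{t+1}}\ge0$ for all $x\in\X$. Taking $x=x_t$ gives $\ip{m_t}{\Delta_t}\ge\|\Delta_t\|_{h_t}^2$, and hence
\begin{equation}\label{eq:step1}
0\le\ip{m_t}{\Delta_t}\le\Psi_t .
\end{equation}
Taking $x=u$ gives $y_t\le\ip{m_t}{\Delta_t}+\ip{h_t\Delta_t}{x_{t+1}-u}$, and hence
\begin{equation}\label{eq:step2}
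y_t\le\tfrac12\|x_t-u\|_{h_t}^2-\tfrac12\|x_{t+1}-u\|_{h_t}^2+\tfrac12\Psi_t .
\end{equation}
The next two lemmas bound $\sum\Psi_t$ and $\sum y_t$ without any monotonicity of $h_t$.

\begin{lemma}\label{lem:psi}
$\sum_{t=1}^T\Psi_t\le2d(N+\kappa F)$.
\end{lemma}

\begin{proof}
Fix a coordinate and omit its index. Write $m_t=\sum_{j\le t}w_{tj}g_j$, where $w_{tj}=(1-\beta_{1,j})\prod_{l=j+1}^t\beta_{1,l}$. Then $\sum_{j\le t}w_{tj}\le1$. Since $w_{tj}\le(1-\beta_{1,j})\beta_{1,j}^{t-j}$, we also have $\sum_{t\ge j}w_{tj}\le1$. The function $\phi(\cdot,h)$ is convex and vanishes at $0$, so
\[
\phi(m_t,h_t)\le\sum_{j\le t}w_{tj}\phi(g_j,h_t).
\]
Let $j\le t$ and $\lambda=B_j/B_t\le1$. From $v_t\ge\lambda v_j$, $p\ge1$ and $\alpha_t\le\alpha_j$, we get $h_t\ge\lambda h_j$. Using $2gz-\lambda hz^2=\lambda(2gz-hz^2)+2(1-\lambda)gz$ in \eqref{eq:phi}, we obtain
\[
\phi(g_j,h_t)\le\phi(g_j,h_j)+2(1-\lambda)\le\phi(g_j,h_j)+2\sum_{j<s\le t}\theta_s .
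\]
For fixed $s$, we have $\sum_{j<s}\sum_{t\ge s}w_{tj}\le\sum_{j<s}w_{s-1,j}\sum_{t\ge s}\beta^{t-s+1}\le\kappa$. Consequently
\[
\sum_{t\le T}\phi(m_t,h_t)\le\sum_{j\le T}\phi(g_j,h_j)+2\kappa\sum_{s\le T}\theta_s\le2N+2\kappa F,
\]
by Lemma \ref{lem:levels}.
\end{proof}

\begin{lemma}\label{lem:y}
If $K\ge3$ and $S=t_{K-2}$, then $\sum_{t\le S}y_t\le d(5L+4F)+\frac12\sum_{t\le S}\Psi_t$.
\end{lemma}

\begin{proof}
Put $h_0=0$ and
\[
Q_t=\tfrac12\sum_ih_{t,i}\big(1-(x_{t+1,i}-u_i)^2\big),
\]
so that $Q_0=0$ and $0\le Q_t\le d/\alpha_t$. The difference of norms in \eqref{eq:step2} equals
\[
Q_t-Q_{t-1}+\tfrac12\sum_i(h_{t-1,i}-h_{t,i})\big(1-(x_{t,i}-u_i)^2\big).
\]
Since $v_t^{1/p}\ge(1-\theta_t)v_{t-1}^{1/p}$ and the step sizes are non-increasing, $h_{t-1,i}-h_{t,i}\le\theta_t/\alpha_t$. Thus
\begin{equation}\label{eq:Q}
y_t\le Q_t-Q_{t-1}+\frac{d\theta_t}{2\alpha_t}+\tfrac12\Psi_t .
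\end{equation}
We claim that for each $k\le K-2$,
\begin{equation}\label{eq:oneblock}
\sum_{t\in I_k}y_t\le Q_{t_k}-Q_{t_{k-1}}+4d\,n_{k+1}\rho_k+\tfrac12\sum_{t\in I_k}\Psi_t .
\end{equation}
If $\rho_k\le1/2$, then $\sum_{t\in I_k}\theta_t\le\rho_k/(1-\rho_k)\le2\rho_k$, and the claim follows from \eqref{eq:Q} and \eqref{eq:blocks}. If $\rho_k>1/2$, we use the trivial bounds $\sum_{t\in I_k}y_t\le dn_k\le dn_{k+1}$ and $Q_{t_{k-1}}-Q_{t_k}\le dn_{k+1}$. Their sum is at most $4dn_{k+1}\rho_k$, so the claim holds again.

Now sum \eqref{eq:oneblock} over $k$. By \eqref{eq:blocks}, $Q_S\le dL$ and
\[
\sum_{k\le K-2}n_{k+1}\rho_k\le F+\sum_{k\le K-2}(n_{k+1}-n_k)\le F+L.\qedhere
\]
\end{proof}

Let $u$ be an optimal comparator. By convexity, $R_T\le\sum_{t\le T}\ip{g_t}{x_t-u}$. The last two blocks contribute at most $2dL$, which settles the case $K\le2$. For the other blocks, we combine Lemmas \ref{lem:momentum}--\ref{lem:y} with \eqref{eq:step1}. As $L\ge1$, this gives
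\[
R_T\le d\big[7L+4F+(2\kappa+1)(N+\kappa F)+\kappa\big]\le7M^2d\,(L+F+N).
\]
The upper bound is proved.

\subsection*{Proof of Theorem \ref{thm:main}: the lower bound}

With linear losses on a cube, both the algorithm and the regret split over the coordinates. So let $d=1$, $\X=[0,1]$ and $f_t(x)=g_tx$ with $|g_t|\le1$. Fix any $x_1$, and let $R^\circ$ be the supremum of $R_T$ over these losses. The algorithm is deterministic, so any rule that chooses $g_t$ from its current state defines a fixed loss sequence. We may also stop early by setting the remaining gradients to zero. We bound $L$, $N$ and $F$ by multiples of $R^\circ$ in turn.

\begin{lemma}\label{lem:lowL}
$L\le16R^\circ$. In particular, $R^\circ\ge1/16$.
\end{lemma}

\begin{proof}
Take a block $I_k$ of length $L$. For $t\in I_k$, the sums $\sum_{t_{k-1}<j<t}\alpha_j$ lie in $[0,1)$. Hence there is an interval $J\subseteq I_k$ of at least $L/4$ rounds on which they vary by at most $1/4$. Let $s$ be its first round.

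Choose independent uniform signs as gradients before $s$. Use one further independent uniform sign $\sigma$ throughout $J$, and then stop. Take $u=(1-\sigma)/2$. The rounds before $s$ have expected regret zero against $u$. Up to the end of $J$ we have $v_t=1$, so $|\Delta_t|\le\alpha_t$, and $|x_t-x_s|\le1/4$ on $J$. Since $\mathbb E[\sigma(x_s-u)]=1/2$, each round of $J$ has expected regret at least $1/4$. Some choice of signs therefore has regret at least $L/16$.
\end{proof}

\begin{lemma}\label{lem:lowN}
$N\le24MR^\circ$.
\end{lemma}

\begin{proof}
Let $A=\{s_1<\dots<s_n\}$ attain the maximum in \eqref{eq:LFN}. We use $|g_t|=1$ on $A$ and $g_t=0$ elsewhere. Then $h_t=(q_t(A)^{1/p}+\eps)/\alpha_t$, whatever the signs. For $s\in A$, put $\delta_s=\min\{1,1/h_s\}/(4M)$, so that $\sum_{s\in A}\delta_s=N/(4M)$. Take $u=1/2$. Call a sign \emph{greedy} if $g_t(x_t-u)=|x_t-u|$.

For consecutive elements $s<s'$ of $A$, we can collect regret at least $\delta_s$ in these two rounds, whatever the state at time $s$. If $|x_s-u|\ge\delta_s$, play greedily in both. Otherwise choose $g_s$ with $g_sm_{s-1}\ge0$, which loses at most $\delta_s$. Then $|m_s|\ge1/M$, so the step at time $s$ has length at least $4\delta_s$ before projection. The momentum does not change sign before time $s'$. So $x_{s'}$ is either an endpoint or at distance at least $4\delta_s$ from $x_s$, and
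\[
|x_{s'}-u|\ge\min\{1/2,3\delta_s\}\ge2\delta_s .
\]
A greedy sign at time $s'$ brings the total to at least $\delta_s$.

Apply this either to the pairs $(s_1,s_2),(s_3,s_4),\dots$ or to the pairs $(s_2,s_3),(s_4,s_5),\dots$, and play greedily in unpaired rounds of $A$. The better choice gives $R^\circ\ge\frac12\sum_{j<n}\delta_{s_j}\ge(N-1)/(8M)$. Finally, $1\le16R^\circ$.
\end{proof}

\noindent\emph{Remark.} If $1\notin A$, we may replace $g_1=0$ by a small $\eta>0$, so that $v_t>0$ for all $t$. The argument works from any state, and the numbers $\delta_s$ converge to their former values as $\eta\to0$. So the same bound holds over sequences with $v_t>0$.

\medskip
The last lemma is the main part of the lower bound.

\begin{lemma}\label{lem:lowF}
$F\le CpM^2R^\circ$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
\emph{Step 1: selecting blocks.}
Call a round \emph{early} if $\alpha_t>1/(120M)$. The early rounds form an initial segment. Taking $A=[T]$ in \eqref{eq:LFN} gives $N\ge\sum_t\min\{1,\alpha_t/2\}$, so there are at most $240MN$ of them. Let $k_0$ be the number of blocks that contain an early round. Then
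\begin{equation}\label{eq:early}
t_{k_0}\le240MN+L .
\end{equation}
If $K\le k_0+11$, then $F\le T\le t_{k_0}+11L$, and Lemmas \ref{lem:lowL} and \ref{lem:lowN} finish the proof. Otherwise, by \eqref{eq:blocks},
\[
\sum_{k=k_0+10}^{K-2}n_{k-1}\rho_k\ \ge\ \sum_{k=k_0+10}^{K-2}n_k\rho_k-L\ \ge\ F-t_{k_0}-12L .
\]
Among these indices, choose a non-empty residue class $\mathcal K$ modulo $10$ with
\begin{equation}\label{eq:class}
\sum_{k\in\mathcal K}n_{k-1}\rho_k\ge\tfrac1{10}(F-t_{k_0}-12L).
\end{equation}
For $k\in\mathcal K$, call $I_{k-9}\cup\dots\cup I_k$ a \emph{stage}, and $I_k$ its \emph{working block}. The stages are adjacent and contain no early round.

\emph{Step 2: the losses.}
Play $g_t=1$ before the first stage, and stop after the last. Let $\bar v$ be the value of $v$ just before a stage, with $\bar v=1$ for the first stage. In the first nine blocks of the stage, use $|g_t|^p=\bar v$, which keeps $v_t=\bar v$. The stage has one of two types.
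\begin{itemize}
\item If $\bar v\le3/4$, it is \emph{rising}. Its target is $\tau=3/4$, and $|g_t|^p=1$ on its working block.
\item If $\bar v>3/4$, it is \emph{falling}. Its target is $\tau=1/4$, and $|g_t|^p=1/2$ on its working block.
\end{itemize}
Throughout the stage, take $g_t>0$ if $x_t\ge\tau$, and $g_t<0$ otherwise.

Until we stop, $|g_t|$, $v_t$ and $\nu_t:=v_t^{1/p}$ all lie in $[1/2,1]$. On a working block $I_k$, $v_t$ moves monotonically through a fraction $\rho_k$ of the distance from $\bar v$ to $|g_t|^p$. This distance is at least $1/4$. The derivative of $v^{1/p}$ is at least $1/p$ on $(0,1]$, so
\begin{equation}\label{eq:swing}
\sum_{t\in I_k}|\nu_t-\nu_{t-1}|\ge\frac{\rho_k}{4p}.
\end{equation}
The increments are positive in a rising stage and negative in a falling one.

\emph{Step 3: the iterate follows the target.}
Within a stage, every step has length at most $2\alpha_t\le1/(60M)$ before projection. Put $W=\lceil2M\rceil\le3M$. Divide the stage into \emph{runs}, the maximal intervals on which $g_t$ has constant sign. From the $W$-th round of a positive run on,
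\[
m_t\ge\tfrac12-\tfrac32\beta^W\ge\tfrac12-\tfrac32e^{-2}>\tfrac14 ,
\]
and symmetrically for a negative run. In those rounds, the step before projection has the sign of $-g_t$ and length at least $\alpha_t/8$. Such a step either ends the run or brings the iterate closer to $\tau$ by its full length.

It follows that, during a run, $|x_t-\tau|$ exceeds its initial value by at most $(W-1)/(60M)$. Every run except the first starts within $1/(60M)$ of $\tau$, and so stays within $W/(60M)\le1/20$ of $\tau$. The first run cannot reach the working block. If it did, then during the preceding nine blocks the distance to $\tau$ would fall by at least
\[
\frac18\Big(9-\frac W{120M}\Big)-\frac W{60M}\ge\frac18\Big(9-\frac1{40}\Big)-\frac1{20}>1 .
\]
Hence
\begin{equation}\label{eq:track}
|x_t-\tau|\le1/20\quad\text{on every working block.}
\end{equation}
Let $s$ be the first round of the first working block, and $S$ the last round of the last. By \eqref{eq:track}, each stage after the first starts within $1/10$ of $[1/4,3/4]$. By the bounds on runs, it stays within $3/20$ of that interval. So $x_t\in[0.1,0.9]$ for $s\le t\le S$, and the projection is inactive in these rounds.

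\emph{Step 4: the regret.}
Take $u=0$ and $z_t=x_t^2-1/4$, so that $|z_t|\le1$. For $s\le t\le S$, we have $m_t=h_t\Delta_t$, and therefore $y_t=h_t\Delta_tx_t\ge\frac12h_t(z_t-z_{t+1})$. Summation by parts gives
\[
2\sum_{t=s}^Sy_t\ge h_{s-1}z_s-h_Sz_{S+1}+\sum_{t=s}^S(h_t-h_{t-1})z_t .
\]
By \eqref{eq:blocks}, each boundary term has absolute value at most $2L$. Moreover,
\[
h_t-h_{t-1}=\frac{\nu_t-\nu_{t-1}}{\alpha_t}+(\nu_{t-1}+\eps)\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big).
\]
The second terms on the right are non-negative and sum to at most $2/\alpha_S\le2L$. The first terms vanish outside the working blocks.

By \eqref{eq:track}, $z_t\ge1/8$ on a rising working block and $z_t\le-1/8$ on a falling one. In both cases, $(\nu_t-\nu_{t-1})z_t\ge|\nu_t-\nu_{t-1}|/8$. For $k\in\mathcal K$, the step sizes in $I_{k-1}$ sum to less than $2$, so $1/\alpha_t\ge n_{k-1}/2$ on $I_k$. Together with \eqref{eq:swing}, this yields
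\[
\sum_{t=s}^Sy_t\ge\frac1{128p}\sum_{k\in\mathcal K}n_{k-1}\rho_k-3L .
\]
There are at most $t_{k_0}+18L$ rounds before $s$, and $y_t\ge-1$ in each. Lemma \ref{lem:momentum} and \eqref{eq:step1} give $R^\circ\ge\sum_{t\le S}y_t-\kappa$. So \eqref{eq:class} implies
\[
R^\circ\ge\frac{F-t_{k_0}-12L}{1280p}-t_{k_0}-21L-\kappa .
\]
By \eqref{eq:early} and Lemmas \ref{lem:lowL} and \ref{lem:lowN}, each of $t_{k_0}$, $L$ and $\kappa$ is at most an absolute constant times $M^2R^\circ$. Solving for $F$ proves the lemma.
\end{proof}

Adding the bounds of Lemmas \ref{lem:lowL}--\ref{lem:lowF} and summing over the coordinates proves the lower bound, and with it Theorem \ref{thm:main}.

\section{Proofs of the Corollaries}\label{app:cor}

Assume $p=2$ and \eqref{eq:steps}. Every block satisfies $n_k-1\le C_0\sqrt{t_k}$, and hence $\sqrt{t_k}-\sqrt{t_{k-1}+1}\le C_0$. For $k<K$, we also have $n_k\ge\sqrt{t_{k-1}+1}/C_0$. So the times within a block are comparable, and $n_k\asymp\sqrt t$ for $t\in I_k$, $k<K$. Taking $A=[T]$ in \eqref{eq:LFN}, we find for all $\eps\in[0,1]$ that
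\begin{equation}\label{eq:LN}
L_T\lesssim\sqrt T\lesssim N_T,\qquad\text{and so}\qquad\RR_T\asymp d\,(F_T+N_T).
\end{equation}
For a finite set $I$ of rounds, write $\rho(I)=1-\prod_{t\in I}(1-\theta_t)$. This set function is monotone and subadditive, $\rho(I_k)=\rho_k$, and
\begin{equation}\label{eq:rho}
\rho(I)\asymp\min\Big\{1,\sum_{t\in I}\theta_t\Big\}.
\end{equation}

\subsection*{Proof of Corollary \ref{cor:formula}}

By regularity and \eqref{eq:rho}, $\rho_k\asymp\min\{1,\sqrt t\,\theta_t\}$ for $t\in I_k$, $k<K$. The last block has $O(\sqrt T)$ rounds. So
\[
\sqrt T+F_T\asymp\sqrt T+\sum_{t\le T}\min\{1,\sqrt t\,\theta_t\}.
\]
We will show that
\begin{equation}\label{eq:Nregular}
N_T\asymp\sqrt T+\sum_{t\le T}\min\Big\{1,\frac1{t\sqrt{\theta_t}}\Big\}.
\end{equation}
The formula then follows from \eqref{eq:LN}, because $\sqrt t\,\theta_t+1/(t\sqrt{\theta_t})\ge t^{-1/2}$ absorbs the term $\sqrt T$. The criterion for $o(T)$ follows because, by regularity, the summands with $T/2\le t\le T$ are comparable.

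Let $P_j=[2^j,2^{j+1})$, $\bar\theta_j=\theta_{2^j}$ and $a_j=\min\{2^j,\bar\theta_j^{-1/2}\}$. Put $\Theta_j=\sum_{t\in P_j}\theta_t\asymp2^j\bar\theta_j$. Let $J$ be the largest index with $P_J\subseteq[T]$. Since $a_{J+1}\lesssim a_J$, the sum in \eqref{eq:Nregular} is of order $\sum_{j\le J}a_j$.

For the upper bound, fix $A\subseteq[T]$ and $j\le J+1$, and let $q_t=q_t(A\cap P_j)\le q_t(A)$. Then $q_t-(1-\theta_t)q_{t-1}$ equals $\theta_t$ on $A\cap P_j$ and zero elsewhere. Hence
\[
\sum_{t\in A\cap P_j}\frac{\theta_t}{\sqrt{q_t}}
\le2\sum_{t\in P_j}\Big(\sqrt{q_t}-\sqrt{(1-\theta_t)q_{t-1}}\Big)
\le2\sum_{t\in P_j}\big(\sqrt{q_t}-\sqrt{q_{t-1}}+\theta_t\big)
\le2\sqrt{\Theta_j}+2\Theta_j .
\]
On $P_j$ we have $\alpha_t/\theta_t\asymp2^{-j/2}/\bar\theta_j$. So $A\cap P_j$ contributes $O(\bar\theta_j^{-1/2}+2^{j/2})$ to the sum defining $N_T$. It also contributes at most $2^j$, and hence $O(a_j+2^{j/2})$. Summing over $j$ gives the upper bound.

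For the lower bound, call $k\le J$ a \emph{record} if $2^{-k/4}a_k\ge2^{-l/4}a_l$ for all $k\le l\le J$. Given $j\le J$, a maximizer $k$ of $2^{-k/4}a_k$ over $[j,J]$ is a record and satisfies $a_j\le2^{-(k-j)/4}a_k$. So $\sum_{j\le J}a_j\lesssim\sum_{k\text{ record}}a_k$. Let $A$ be the union of the $P_k$ over all records. For records $j\le k$,
\[
\Theta_j\lesssim2^ja_j^{-2}\le2^{-(k-j)/2}\,2^ka_k^{-2}.
\]
For a record $k$ and $t\in P_k$, it follows that $q_t(A)\le\sum_{s\in A,\,s\le t}\theta_s\lesssim2^ka_k^{-2}$. Each such $t$ contributes $\gtrsim a_k/2^k$ to $N_T$, so $P_k$ contributes $\gtrsim a_k$. Together with \eqref{eq:LN}, this proves \eqref{eq:Nregular}. \qed

\subsection*{Proof of Corollary \ref{cor:noregret}}

By \eqref{eq:LN}, it suffices to decide when $F_T=o(T)$ and when $N_T=o(T)$.

Let $U_j=((j-1)^2,j^2]$, so that $\rho(U_j)=1-B_{(j-1)^2}/B_{j^2}$. Each $I_k$ meets $O(1)$ of the $U_j$, and conversely. If $I_k$ meets $U_j$ and $k<K$, then $n_k\asymp j$. The $O(1)$ intervals nearest to $T$ contribute $O(\sqrt T)$. Monotonicity and subadditivity of $\rho$ therefore give
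\[
\sqrt T+F_T\asymp\sqrt T+\sum_{j\le\sqrt T}j\,\rho(U_j).
\]
As $0\le\rho\le1$, we have $\sum_{j\le n}j\rho(U_j)=o(n^2)$ if and only if $\sum_{j\le n}\rho(U_j)=o(n)$. So condition 1 is equivalent to $F_T=o(T)$. If $\eps>0$, then $N_T\le2C_0\sqrt T/\eps$, and we are done.

Let $\eps=0$ and $Z_C=\{t:t\mu_t\theta_t\le C\}$. Divide $[T]$ into the \emph{epochs} $E_i=\{t\le T:2^i\le B_t<2^{i+1}\}$, $i\in\mathbb Z$. If $t$ is the $j$-th round of $E_i$, then
\begin{equation}\label{eq:mu}
j\le\mu_t\le|E_{i-1}|+|E_i| .
\end{equation}

Suppose that condition 2 fails. Then there are $C,\delta>0$ such that $|Z_C\cap[T]|\ge3\delta T$ for infinitely many $T$. For such $T$, delete from $Z_C\cap[T]$ the rounds $t\le\delta T$ and those among the first $\lfloor\delta|E_i|\rfloor$ rounds of any epoch $E_i$. The remaining set $A$ has at least $\delta T$ elements. By \eqref{eq:mu}, $\theta_t\le C/(\delta^2T|E_i|)$ on $A\cap E_i$, so
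\[
\sum_{t\in A\cap E_i}b_t\le\frac{2^{i+1}C}{\delta^2T}.
\]
Summing this geometric series gives $q_t(A)\le4C/(\delta^2T)$ for all $t\le T$. Hence $N_T\ge\delta T\min\{1,\delta/(2C_0\sqrt C)\}$, and $N_T$ is not $o(T)$.

Suppose now that condition 2 holds. Fix $C>0$, $\delta\in(0,1)$ and $A\subseteq[T]$. We bound by $1$ the contribution to $N_T$ of the following rounds:
\begin{itemize}
\item the rounds in $Z_C$;
\item the rounds in epochs with $|E_i|<\delta|E_{i-1}|$;
\item the first $\lfloor\delta|E_i|\rfloor$ elements of each set $(A\setminus Z_C)\cap E_i$.
\end{itemize}
There are at most $|Z_C\cap[T]|+2\delta T$ of these. Let $t\in A\cap E_i$ be any other round. More than $\delta|E_i|$ rounds $s\le t$ belong to $(A\setminus Z_C)\cap E_i$. By \eqref{eq:mu}, each has $\mu_s\le2|E_i|/\delta$, and hence
\[
\frac{b_s}{B_t}\ge\frac{\theta_s}2\ge\frac{C\delta}{4T|E_i|}.
\]
So $q_t(A)\ge C\delta^2/(4T)$. Since $\sum_{t\le T}\alpha_t\le2C_0\sqrt T$, we conclude that
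\[
N_T\le|Z_C\cap[T]|+2\delta T+\frac{4C_0T}{\delta\sqrt C}.
\]
Divide by $T$, and let $T\to\infty$, then $C\to\infty$, then $\delta\to0$. This gives $N_T=o(T)$. \qed

\subsection*{Proof of Corollary \ref{cor:optimal}}

If $\theta_t=\Theta(1/t)$, the weights are regular, and Corollary \ref{cor:formula} gives $\RR_T=O(\sqrt T)$.

Conversely, let $\theta_t$ be non-increasing and $\RR_T=O(\sqrt T)$. For large $T$, the blocks with $k<K$ that meet $(T/2,T]$ cover at least $T/4$ rounds, and each has length of order $\sqrt T$. By \eqref{eq:rho}, $F_T\gtrsim T\min\{1,\sqrt T\theta_T\}$, which forces $\theta_T=O(1/T)$. Next, the set $A=(T,2T]$ has $q_t(A)\le T\theta_T$. Hence $N_{2T}\gtrsim\min\{T,\theta_T^{-1/2}\}$, which forces $\theta_T=\Omega(1/T)$.

Finally, if $b_t$ is non-increasing, then $\theta_t$ is non-increasing and at most $1/t$. The criterion then reduces to $B_t=O(tb_t)$. \qed

\end{document}
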